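# The Exact Cost of Breaking DBSCAN

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness guarantees for density clustering show that a certain amount of contamination is harmless, but not how much is needed to do harm. We determine, up to a factor $1+o(1)$, the least number of points an adversary must insert or delete to make DBSCAN or Robust DBSCAN change its number of clusters, merge two clusters, or split one. Merging is a shortest path problem and splitting is a minimal surface problem. The minimum vertex cut attack can overpay by an arbitrarily large factor, and at some densities the cheapest deletions must form a pattern along the cut.

## 1 INTRODUCTION

DBSCAN [10] keeps the sample points that have at least $k$ neighbors within distance $\varepsilon$ and links those that are close to each other. Jiang, Jang and Nachum [15] studied it under adversarial contamination. They showed that a variant with a second, larger radius, called Robust DBSCAN, preserves its clusters when sufficiently few points are inserted. They also tested two attacks experimentally: planting a clump of points outside the data, and deleting a minimum vertex cut of the neighborhood graph.

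In this paper we ask what the *cheapest* attack is. The adversary sees the sample and may insert and delete any points. Let the second radius be $h=c\varepsilon$, so that $c=1$ is DBSCAN. Let $\lambda$ and $\mu=\lambda/c^D$ be the density levels that correspond to the two radii. For $n$ samples from a density $f$ on $\mathbb R^D$, we obtain the following costs.

| Goal | Least number of edits, to first order |
|---|---|
| Change the number of clusters | $k\left(1-c^{-D}+\frac{\varepsilon}{\lambda}\min_{f=\mu}\lvert\nabla f\rvert\right)$ |
| Merge two regions | $\frac{k}{3h}\inf_{\text{curves}}\int(1-f/\mu)_+$ |
| Split two regions | $nh\,\inf_{\text{surfaces}}\int f\,\sigma\big((1-\mu/f)_+\big)$ |

The first line shows that any fixed $c>1$ raises the breakdown point from order $k\varepsilon$ to order $k$. At fixed $c$, the guarantee of [15] covers $O(k\varepsilon)$ insertions and no deletions.

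The last line is our main result. A deletion removes a vertex from the graph, and it also pushes the nearby points toward the threshold $k$. The best balance of these two effects is described by a function $\sigma$ which depends only on the dimension. We show that emptying a slab is optimal at high density, and that $\sigma(\theta)/\theta\to1$ as $D\to\infty$. We compute $\sigma'(0)$ for $D\le5$. We also show that in every dimension there are densities at which all deletion schemes that are uniform along the cut are strictly suboptimal.

## 2 ALGORITHM

Let $D\ge2$, and let $X$ consist of the first $n$ terms of an i.i.d. sequence with density $f$. Datasets are multisets. We write $B(x,r)$ for a closed ball, $v_D$ for the volume of the unit ball, $A\oplus r$ for the closed $r$-neighborhood of $A$, and $L_f(s):=\{f\ge s\}$. The symbol $|\cdot|$ denotes cardinality for finite sets and Lebesgue measure otherwise.

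**Definition 1 (Core-points and chains).** A point $x$ of a dataset $X'$ is *$r$-core* if $|B(x,r)\cap X'|\ge k$. An *$r$-chain* is a sequence of points with consecutive distances at most $r$.

**Algorithm 1** Robust DBSCAN [15]

> **Input:** a dataset, $k$, and radii $\varepsilon\le h$.
> Group two $h$-core points together if an $h$-chain of $h$-core points joins them.
> Discard all points that are not $\varepsilon$-core.
> **Return** the nonempty groups.

Our $h$ is the $\widetilde\varepsilon$ of [15]. As in that paper, border points are left unclustered.

**Definition 2 (Costs).** An *edit* inserts or deletes one point. Let $\ell_{\rm count}$ be the least number of edits to $X$ that changes the number of clusters. Fix disjoint closed balls $A_0,A_1\subset\{f>\lambda\}$ of positive radius. Let $\ell_{\rm merge}$ be the least number of edits after which some cluster meets both balls, and $\ell_{\rm split}$ the least number after which none does.

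Adding points preserves core-points and chains. Hence optimal merges use only insertions and optimal splits use only deletions.

## 3 ROBUSTNESS

### 3.1 Regularity Assumptions

The following assumptions hold throughout.

**Assumption 1 (Tuning).** The numbers $0<\lambda<\|f\|_\infty$ and $c\ge1$ are fixed, $h=c\varepsilon$, $\mu=\lambda/c^D$, and
$$k=\lambda nv_D\varepsilon^D=\mu nv_Dh^D,\qquad k/\log n\to\infty,\qquad k/n\to0 .$$

**Assumption 2 (Smoothness).** The density $f$ is $C^1$ on $\mathbb R^D$ with compact support, and $G:=\min_{f=\mu}|\nabla f|>0$.

Thus $L_f(\mu)$ is a compact $C^1$ domain. It has finitely many components $L_1,\dots,L_M$, each connected by rectifiable curves. We call $g:=(1-f/\mu)_+$ the *deficit*.

### 3.2 Supporting Results

**Lemma 1 (Counts).** Almost surely, $|X\cap Q|=n\int_Qf+O(\sqrt{k\log n})$ uniformly over balls and axis-parallel cubes $Q$ of diameter $O(h)$. In particular, uniformly in $x$,
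$$|X\cap B(x,\varepsilon)|=k\big(f(x)/\lambda+o(1)\big),\qquad |X\cap B(x,h)|=k\big(f(x)/\mu+o(1)\big).$$
If $k\varepsilon^2/\log n\to\infty$, both terms $o(1)$ are $o(\varepsilon)$.

*Proof.* We use the relative VC inequality [4, Section 5.1]. For a class of VC dimension $d$, with probability at least $1-\delta$, every member $Q$ satisfies $|\mathbb P_n(Q)-\mathbb P(Q)|\le C(\sqrt{b\,\mathbb P(Q)}+b)$, where $b=(d\log n+\log(1/\delta))/n$. Take $\delta=n^{-2}$ and apply Borel–Cantelli. Finally, the average of $f$ over $B(x,r)$ is $f(x)+o(r)$ uniformly in $x$. □

From now on we work on this event.

**Lemma 2 (Cost of a chain).** Fix $\eta>0$ and let $n$ be large. Suppose $X'$ arises from $X$ by $\ell_+$ insertions and any deletions, and that an $h$-chain of $h$-core points of $X'$ joins $x$ to $x'$. Then some polygonal curve $\gamma$ from $x$ to $x'$ satisfies
$$\ell_+\ge\frac{k}{3h}\int_\gamma(g-\eta)_+\,ds .$$

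*Proof.* Put $y_0=x$. Given $y_i$, stop if $|y_i-x'|\le2h$. Otherwise let $y_{i+1}$ be the successor of the last chain point within $2h$ of $y_i$. Then $|y_{i+1}-y_i|\le3h$, and the balls $B(y_i,h)$ are pairwise disjoint. By Lemma 1, $B(y_i,h)$ contains at least $k(g(y_i)-\eta/2)_+$ inserted points.

Let $\gamma$ pass through the $y_i$ and end at $x'$. The segment starting at $y_i$ has length at most $3h$, and on it $g-\eta\le g(y_i)-\eta/2$. Sum over $i$. □

### 3.3 Changing the Number of Clusters

**Theorem 1.** *Suppose also that $f$ has no critical value in $[\mu,\lambda]$ and that $k\varepsilon^2/\log n\to\infty$. Then almost surely*
$$\ell_{\rm count}=(1+o(1))\,k\Delta,\qquad\text{where }\ \Delta:=1-c^{-D}+\varepsilon G/\lambda .$$

*Proof.* A slightly larger interval $[\mu,\lambda']$ is also free of critical values. By flowing along a smooth approximation of $\nabla f$, we see that for $s\in[\mu,\lambda']$ each $L_i$ contains exactly one component of $L_f(s)$. Fix $0<\eta<1$.

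**After $O(k)$ edits there are at least $M$ clusters.** Each $L_i\cap L_f(\lambda')$ contains a number of disjoint balls of radius $2\varepsilon$ that tends to infinity. One of these balls loses only $o(k)$ points, so it contains an $\varepsilon$-core point. Every curve between two different $L_i$ spends a length bounded below in a region where $g$ is bounded below. By Lemma 2, connecting two of these $M$ core-points takes order $k/h\gg k$ insertions.

**After at most $(1-\eta)k\Delta$ edits there are at most $M$ clusters.** Let $X'$ arise from $\ell_+$ insertions and $\ell_-$ deletions, and put $\tau=\mu(1+\ell_-/k)$. By Lemma 1, every point of $X'$ with $f\ge\tau+o(\varepsilon)$ is $h$-core, and every $\varepsilon$-core point has $f\ge\lambda(1-\ell_+/k)-o(\varepsilon)$. Moreover,
$$\lambda(1-\ell_+/k)-\tau\ \ge\ \lambda-\mu-(1-\eta)\lambda\Delta\ =\ \eta(\lambda-\mu)-(1-\eta)\varepsilon G. \tag{1}$$

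*Case $c=1$.* Put $s=\tau+\eta\varepsilon G/4$. An $\varepsilon$-core point outside $L_f(s)$ has $f=\lambda+O(\varepsilon)$, and hence $|\nabla f|\ge G-o(1)$. By (1), a step of length $(1-\eta/2)\varepsilon$ along the gradient takes it into $L_f(s)$.

Choose $0<\rho\le\eta/4$ with $\rho\|\nabla f\|_\infty\le\eta G/8$. For $y\in L_f(s)$, the ball $B(y,\rho\varepsilon)$ holds order $k$ sample points, while $\ell_-=O(k\varepsilon)$. So it retains a point, and that point is core. Along any curve in $L_f(s)$ such points form an $\varepsilon$-chain, and every core-point is within $\varepsilon$ of one of them. As $L_f(s)$ has $M$ components, there are at most $M$ clusters.

*Case $c>1$.* Put $\delta=\eta(\lambda-\mu)/3$. By (1), $\tau+2\delta\le\lambda$ and all $\varepsilon$-core points lie in $L_f(\tau+2\delta)$. All points of $X'$ in $L_f(\tau+\delta)$ are $h$-core.

Choose $0<\rho\le1/4$ with $(1-2\rho)^D>1-c^{-D}$, and partition space into cubic cells of diameter $\rho h$. Call a cell *emptied* if it lies in $L_f(\tau+\delta)$ and contains no point of $X'$. By Lemma 1, the emptied cells have total volume at most
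$$\ell_-/(n\mu)<v_D\big((1-2\rho)h\big)^D. \tag{2}$$
In particular there are $O(1)$ of them. By repeatedly merging nearby balls, we can cover them with open balls of radius $O(h)$ that are more than $h$ apart.

Let $x$ be $\varepsilon$-core and let $S$ be its group of $h$-core points. Suppose $S$ lies in one of the covering balls, and let $S'$ be the union of the cells meeting $S$. Each point of $(S'\oplus(1-2\rho)h)\setminus S'$ lies in a cell that misses $S$, is contained in $L_f(\tau+\delta)$, and is entirely within $h$ of $S$. Such a cell is emptied. The Brunn–Minkowski inequality gives $|S'\oplus r|\ge|S'|+v_Dr^D$, which contradicts (2). Hence $S$ contains a point $\bar x$ outside all the covering balls with $|\bar x-x|=O(h)$.

Now let $x,y$ be $\varepsilon$-core points in the same component of $L_f(\tau+2\delta)$. Join $\bar x$ to $\bar y$ by a curve within $O(h)$ of that component. Since $D\ge2$, we can reroute it along the boundaries of the covering balls. The new curve meets no emptied cell, so each of its points is within $h/4$ of an $h$-core point. Thus $x$ and $y$ are in the same cluster, and there are at most $M$ clusters.

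These two steps include the case of no edits, so $\ell_{\rm count}>(1-\eta)k\Delta$.

**An attack.** Choose $p$ with $f(p)=\mu$ and $|\nabla f(p)|=G$. Put $e=-\nabla f(p)/G$, $z=p+(2+\eta)he$ and $x=z-\varepsilon e$. Insert $x$ once, and insert $z$ with multiplicity
$$k-|X\cap B(x,\varepsilon)|=k\Big(1-c^{-D}+\big((2+\eta)c-1\big)\frac{\varepsilon G}{\lambda}+o(\varepsilon)\Big)\le(1+\eta+o(1))\,k\Delta .$$
Then $x$ is $\varepsilon$-core. On $B(z,2h)$ we have $f\le\mu-\eta hG+o(h)$. A point of $B(z,2h)\setminus B(z,h)$ gains at most one neighbor, so it is not $h$-core. The cluster of $x$ is therefore confined to $B(z,h)$, which misses $L_f(\mu)$. Together with the first step, this gives at least $M+1$ clusters. Let $\eta\to0$. □

**Remark 1.** The attack places its clump a full radius beyond the point that it makes core. A clump placed at $x$ itself would also raise the counts between $x$ and the true cluster.

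### 3.4 Merging Clusters

**Theorem 2.** *Let $\mathcal D:=\inf_\gamma\int_\gamma g\,ds$, over rectifiable curves from $A_0$ to $A_1$. Then almost surely*
$$\frac{3h}{k}\,\ell_{\rm merge}\to\mathcal D .$$

*Proof.* Let $\gamma:[0,T]\to\mathbb R^D$ be such a curve, parameterized by arclength and held constant after time $T$. For $0\le j\le3\lceil T/(3h)\rceil$, insert $\gamma(jh)$. When $3$ divides $j$, give this point multiplicity $\lceil k(g(\gamma(jh))+\eta)\rceil$. Each inserted point is within $h$ of one of these clumps, so it is $h$-core by Lemma 1. The endpoints are $\varepsilon$-core because $f>\lambda$ there. This merges the two balls with $\frac{k}{3h}(\int_\gamma g+\eta T+o(1))$ points, which proves the upper bound.

For the lower bound, fix $r>0$ and let $\delta>0$ be the infimum of $g$ outside $L_f(\mu)\oplus r$. Follow any curve $\gamma$ from $A_0$ to $A_1$. Whenever it comes within $r$ of some $L_i$, replace the part up to its last visit to $L_i\oplus r$ by a segment to $L_i$, a curve inside $L_i$, and a segment back. There are at most $M$ replacements, each with $\int g\le2r$, and $g\ge\delta$ on the rest of the curve. So for $\eta<\delta$,
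$$\mathcal D\le2Mr+(1-\eta/\delta)^{-1}\int_\gamma(g-\eta)_+\,ds .$$
Apply this to the curve from Lemma 2, and let $n\to\infty$, then $\eta\to0$, then $r\to0$. □

## 4 SPLITTING CLUSTERS

### 4.1 Walls

We first look at a cut at scale $h$. Suppose the density there is a constant $f>\mu$, and the adversary deletes a fraction $u(x)$ of the points near $x$. A core-point remains near $x$ if $u(x)<1$ and less than a fraction $\theta=1-\mu/f$ of the surrounding ball has been deleted.

Write points as $(z,t)\in\mathbb R^{D-1}\times\mathbb R$. For Borel $u:\mathbb R^D\to[0,1]$, let $Ku(x)$ be the average of $u$ over $B(x,1)$, and put
$$V_\theta(u):=\{x:\ u(x)<1,\ Ku(x)<\theta\}.$$

**Definition 3 (Wall).** Let $0<\theta<1$ and let $P\subset\mathbb R^{D-1}$ be a closed cube. A compactly supported $u$ is a *$\theta$-wall over $P$* if no $1$-chain in $V_\theta(u)\cap(P\times\mathbb R)$ runs from $t=-\infty$ to $t=+\infty$. Let $\sigma(\theta)$ be the infimum of $\int u/|P|$ over all cubes and walls, and set $\sigma(0)=0$.

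A *periodic $\theta$-wall* is a function $u$ that is periodic in $z$ under a cubic lattice, vanishes for $|t|>H$ for some $H>0$, and admits no $1$-chain in $V_\theta(u)$ from $\{t<-H-1\}$ to $\{t>H+1\}$. Its *cost* is its integral per unit horizontal area.

**Lemma 3.** The infimum of the costs of periodic $\theta$-walls is $\sigma(\theta)$.

*Proof.* Restricting a periodic wall to $(P\oplus1)\times\mathbb R$ gives a wall over $P$, with asymptotically the same cost as $P$ grows.

Conversely, let $u$ be a wall over $P$. Let $\bar u$ be the maximum of its images under the group generated by reflections in the sides of $P\times\mathbb R$. Then $\bar u$ is periodic, with cost at most $\int u/|P|$. The map that folds space onto $P\times\mathbb R$ is $1$-Lipschitz, preserves $t$, and sends $V_\theta(\bar u)$ into $V_\theta(u)$. So $\bar u$ is a periodic wall. □

**Lemma 4.** The function $\sigma$ is nondecreasing and continuous on $[0,1)$, and $\sigma(\theta)\le\min(1,2\theta)$.

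*Proof.* Monotonicity is immediate. The slab $\{|t|\le1/2\}$ contains at least half of every unit ball centered in it. So $\min(1,2\theta)$ times its indicator is a periodic wall.

Let $\theta<\theta'$, let $u$ be a $\theta$-wall, and put $Z=\{Ku\ge\theta\}$. Define $u'$ by $1-u'=\frac{1-\theta'}{1-\theta}(1-u)$ on $Z\oplus1$ and $u'=u$ elsewhere. Then $Ku'\ge\theta'$ on $Z$, so $u'$ is a $\theta'$-wall. A maximal family of disjoint unit balls centered in $Z$ shows that $|Z\oplus1|\le3^D\int u/\theta$. Hence
$$\sigma(\theta')\le\sigma(\theta)\Big(1+\frac{3^D(\theta'-\theta)}{\theta(1-\theta)}\Big),$$
which gives continuity. □

### 4.2 The Cost of a Split

Let $U=\{f>\mu\}$. Define $w=f\,\sigma(1-\mu/f)$ on $U$ and $w=0$ elsewhere. By Lemma 4, $w$ is continuous and $w\le2(f-\mu)_+$. Put
$$\mathcal W:=\inf_\Omega\int_{\partial\Omega}w\,d\mathcal H^{D-1},$$
where $\Omega$ ranges over bounded open polyhedral sets with $A_0\subset\Omega$ and $A_1\cap\overline\Omega=\emptyset$.

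We use three standard facts [1, Theorems 3.39, 3.59, 2.56], in which $\partial^*$ is the reduced boundary.

- **(F1)** Sets with locally uniformly bounded perimeter in an open set have a subsequence converging in $L^1_{\rm loc}$ to a set of locally finite perimeter.
- **(F2)** If $x\in\partial^*\Omega$, then $(\Omega-x)/r$ converges in $L^1_{\rm loc}$ to a half-space as $r\to0$.
- **(F3)** If a Radon measure $m$ has $\limsup_{r\to0}m(B(x,r))/(v_{D-1}r^{D-1})\ge s$ at every point of a Borel set $E$, then $m(E)\ge s\,\mathcal H^{D-1}(E)$.

**Lemma 5.** Suppose $\Omega\subset U$ has locally finite perimeter in $U$, and that up to null sets it contains $A_0$ and misses $A_1$. Then $\int_{\partial^*\Omega\cap U}w\,d\mathcal H^{D-1}\ge\mathcal W$.

*Proof.* Apply a diffeomorphism that is $C^1$-close to the identity, equals the identity outside a fixed compact subset of $U$, and slightly dilates both balls. This changes the integral arbitrarily little. So we may assume that $1_\Omega$ is $1$ near $A_0$ and $0$ near $A_1$.

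Let $\zeta=\min(1,(f-\mu-\delta)_+/\delta)$ and $\chi=\zeta1_\Omega$. Then $\chi$ is a compactly supported BV function, and
$$\int w\,d|D\chi|\le\int_{\partial^*\Omega\cap U}w\,d\mathcal H^{D-1}+4\|\nabla f\|_\infty\,|\{\mu+\delta<f<\mu+2\delta\}| .$$
The last term tends to $0$ with $\delta$. Mollify $\chi$ and interpolate on a fine triangulation. Since $w$ is uniformly continuous, this gives a piecewise affine $\varphi$ with $\int w|\nabla\varphi|$ exceeding $\int w\,d|D\chi|$ by arbitrarily little. It equals $1$ near $A_0$ and $0$ near $A_1$. By the coarea formula, some $\{\varphi>s\}$ with $0<s<1$ is an admissible polyhedral set of weighted area at most $\int w|\nabla\varphi|$. □

**Theorem 3.** *Almost surely, $\ell_{\rm split}/(nh)\to\mathcal W$.*

*Proof of the upper bound.* Fix an admissible $\Omega$ and $\eta>0$. Choose finitely many disjoint closed $(D-1)$-cubes $F_i\subset\partial\Omega$, near each of which $\partial\Omega$ is flat, so that the closure $\Gamma$ of the rest of $\partial\Omega$ has area less than $\eta$.

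Put $f_i=\max(\mu,\max_{F_i}f)$ and take $\theta_i$ slightly larger than $1-\mu/f_i$. If the cubes are small enough, Lemmas 3 and 4 give periodic $\theta_i$-walls $u_i$, with a common $H$, such that
$$f_i\cdot\mathrm{cost}(u_i)\le\min_{F_i}w+\eta .$$
Scale $u_i$ by $h$ and lay it along the hyperplane of $F_i$. Let $\Sigma_i$ be the set of points that project into $F_i$ and are within $(H+1)h$ of that hyperplane. We make the following deletions.

1. Delete each sample point $x\in\Sigma_i\oplus h$ independently with probability $u_i(x)$.
2. Delete all sample points within $h$ of $\Gamma$, or within $(H+3)h$ of the relative boundary of some $F_i$.

The second region has volume at most $2\eta h+O(h^2)$. Since $nh\gg\log n$, the Chernoff bound shows that almost surely we delete at most $nh(\int_{\partial\Omega}w+C\eta+o(1))$ points, where $C$ depends only on $f$ and $\Omega$.

Consider a sample point in $\Sigma_i$ whose $h$-ball has average of $u_i$ at least $\theta_i$. Given its location, the number of other retained points in that ball is binomial with mean at most $(1+o(1))\,k\,(1-\theta_i)f_i/\mu$. As $(1-\theta_i)f_i/\mu<1$, the point is $h$-core with probability exponentially small in $k$. By a union bound and Borel–Cantelli, eventually all retained $h$-core points in $\Sigma_i$ lie in the scaled copy of $V_{\theta_i}(u_i)$.

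By the second rule, a retained point of $(\Sigma_i\oplus h)\setminus\Sigma_i$ projects into $F_i$, so it is more than $(H+1)h$ from the hyperplane. This has two consequences for an $h$-chain of retained $h$-core points. First, if the chain enters $\Sigma_i$, the wall forces it to leave on the same side. Second, a step between two points outside $\bigcup_i\Sigma_i$ meets neither $\Gamma$ nor any $F_i$. So $1_\Omega$ is constant on the chain points outside $\bigcup_i\Sigma_i$, and no cluster meets both $A_0$ and $A_1$.

*Proof of the lower bound.* Pass to a subsequence attaining the lower limit of $\ell_{\rm split}/(nh)$, and let $Y_n$ be optimal deletion sets. We may assume that $(nh)^{-1}\sum_{y\in Y_n}\delta_y$ converges weakly to a finite measure $m$. We must show that $m(\mathbb R^D)\ge\mathcal W$. Core-points below are those of $X\setminus Y_n$.

**Step 1: the limiting cut.** Partition space into cubic *boxes* of diameter $h/2$. Let $S_n$ be the union of the groups of $h$-core points that contain an $\varepsilon$-core point in $A_0$. Let $\Omega_n$ be the union of the boxes meeting $S_n$. Then
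$$\text{an $h$-core point lies in $\Omega_n$ if and only if it lies in $S_n$.}\tag{3}$$

Fix a small $\delta>0$. Call a box *damaged* if more than $\eta k$ points of $Y_n$ lie within $h$ of it. There are $O(|Y_n|/k)=O(h^{1-D})$ damaged boxes. If $\eta=\eta(\delta)$ is small, then by Lemma 1 every undamaged box meeting $\{f>\mu+\delta\}$ retains a point, and all its retained points are $h$-core. If the box lies in $A_0\cup A_1$, they are also $\varepsilon$-core.

Two adjacent undamaged boxes meeting $\{f>\mu+\delta\}$ are therefore both inside or both outside $\Omega_n$. So $\Omega_n$ has bounded perimeter in $\{f>\mu+\delta\}$. Undamaged boxes in $A_0$ belong to $\Omega_n$. Those in $A_1$ do not, because the attack succeeds. The damaged boxes have total volume $O(h)$. By (F1), along a subsequence $\Omega_n\to\Omega$ in $L^1_{\rm loc}(U)$, where $\Omega$ is as in Lemma 5.

**Step 2: extracting a wall.** Fix $x_0\in\partial^*\Omega\cap U$. Use coordinates $(z,t)$ centered at $x_0$ in which the half-space of (F2) is $\Pi=\{t<0\}$. Fix a closed cube $P\subset\mathbb R^{D-1}$ and $b>0$, and put $R=r\,(P\times[-b,b])$. We claim that
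$$\liminf_{r\to0}\ m(R)/r^{D-1}\ge w(x_0)\,|P|. \tag{4}$$

Let $f_0=f(x_0)$ and $0<\theta<1-\mu/f_0$. Subdivide the boxes into congruent cubic *cells* of diameter $\rho h$, where $\rho$ is so small that
$$(1-\rho)(1-2\rho)^D(1-\theta)f_0\ge\mu .$$
Put $h'=(1-2\rho)h$. For $r$ small and then $n$ large, every cell $Q$ meeting $R\oplus h$ holds at least $N_0:=(1-\rho)nf_0|Q|$ sample points. Define $u=\min(1,|Y_n\cap Q|/N_0)$ on each such cell, and $u=0$ elsewhere. Each such cell retains at least $N_0(1-u)$ points.

Call $x\in R$ *alive* if $u(x)<1$ and the average of $u$ over $B(x,h')$ is less than $\theta$. The cell of an alive point $x$ retains a point $x'$. Every cell meeting $B(x,h')$ lies in $B(x',h)$, so this ball retains at least $(1-\rho)nf_0v_Dh'^D(1-\theta)\ge k$ points. Thus $x'$ is $h$-core. An $h'$-chain of alive points therefore gives an $h$-chain of $h$-core points in the same boxes. By (3), $1_{\Omega_n}$ is constant along it.

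Each half of $R$ contains $J=\lfloor br/h\rfloor$ closed horizontal layers of thickness $h$ with disjoint interiors. By averaging, there are layers $\Lambda^-$ in the lower half and $\Lambda^+$ in the upper half for which
$$Z:=(\Lambda^-\setminus\Omega_n)\cup(\Lambda^+\cap\Omega_n)\quad\text{satisfies}\quad|Z|\le|R\cap(\Omega_n\triangle\Pi)|/J .$$
With $h'$ as the unit of length, $\max(u,1_Z)$ is a $\theta$-wall over $rP$. Indeed, a crossing chain would contain a stretch of alive points from $\Lambda^-\setminus Z\subset\Omega_n$ to $\Lambda^+\setminus Z\subset\Omega_n^c$. By the definition of $\sigma$,
$$\sigma(\theta)|P|r^{D-1}h'\le\frac{|Y_n\cap(R\oplus2h)|}{(1-\rho)nf_0}+\frac{|R\cap(\Omega_n\triangle\Pi)|}{J}.$$
Divide by $h$ and let $n\to\infty$. Since $R$ is closed,
$$(1-2\rho)\,\sigma(\theta)|P|r^{D-1}\le\frac{m(R)}{(1-\rho)f_0}+\frac{|R\cap(\Omega\triangle\Pi)|}{br}.$$
By (F2), the last term is $o(r^{D-1})$. Letting $r\to0$, then $\rho\to0$, then $\theta\uparrow1-\mu/f_0$ gives (4), by Lemma 4.

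**Step 3: conclusion.** The unit ball contains finitely many disjoint sets $P\times[-b,b]$ whose bases fill nearly all of its equatorial disc. So (4) gives
$$\liminf_{r\to0}\frac{m(B(x_0,r))}{v_{D-1}r^{D-1}}\ge w(x_0).$$
Apply (F3) on the pieces of a partition of $\partial^*\Omega\cap U$ on which $w$ is nearly constant. This yields $m(\mathbb R^D)\ge\int_{\partial^*\Omega\cap U}w\,d\mathcal H^{D-1}$, which is at least $\mathcal W$ by Lemma 5. □

**Remark 2.** Lowering $\mu$ raises $w$ and lowers $g$. So at fixed $k$ and $\varepsilon$, moving from DBSCAN to Robust DBSCAN multiplies the first-order cost of a split by at least $c$, and divides that of a merge by at least $c$.

## 5 THE CHEAPEST WALL

We now study $\sigma$. Let $\xi$ be one coordinate of a uniform point in the unit ball. Its density is
$$q(t)=\frac{v_{D-1}}{v_D}(1-t^2)_+^{(D-1)/2}.$$
Put $\theta_*=\mathbb P(|\xi|\le1/2)$ and $\kappa=-\inf_s\mathbb E\cos(s\xi)\in[0,1]$.

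**Lemma 6 (Two shadows).** Let $2\le D\le5$. Let $E_1,E_2$ be Borel subsets of a unit ball at distance at least $1-2\eta$ from each other. Then their vertical projections have total area at most $2v_Dq(1/2)+O(\eta)$.

*Proof.* Center the ball at the origin and fix a horizontal ray from the origin. Let $r_j$ be the supremum of the radii at which the projection of $E_j$ meets the ray, or $0$ if there are none. By polar coordinates, it suffices to show that
$$r_1^{D-1}+r_2^{D-1}\le2(3/4)^{(D-1)/2}+O(\eta).$$
The main term on the right is at least $9/8$, so we may assume that both projections meet the ray.

Write $r_j=\cos\phi_j$ with $\phi_j\in[0,\pi/2]$. The closure of $E_j$ has a point over the ray at radius $r_j$ with $|t|\le\sin\phi_j$. These two points are at distance at most $2\sin\frac{\phi_1+\phi_2}{2}$, so $\phi_1+\phi_2\ge\pi/3-O(\eta)$.

Since $\cos^{D-1}$ is decreasing and Lipschitz, we may take $\phi_{1,2}=\pi/6\pm s$. For $D=2,3,4,5$, the sum $\cos^{D-1}\phi_1+\cos^{D-1}\phi_2$ then equals
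$$\sqrt3\cos s,\qquad1+\tfrac12\cos2s,\qquad\tfrac{3\sqrt3}{4}\cos s,\qquad\tfrac98-\tfrac14(1-\cos2s)^2,$$
respectively. Each is largest at $s=0$. □

**Theorem 4.** *The function $\sigma$ has the following properties.*

*(a) $\sigma(\theta)\ge\theta/(1+\kappa)$, and $\sup_{0<\theta<1}|\sigma(\theta)/\theta-1|\to0$ as $D\to\infty$.*

*(b) $\sigma(\theta)=1$ whenever $1-\theta\le(1-\theta_*)/(3^D+1)$.*

*(c) For $D=2,3,4,5$ we have $\lim_{\theta\to0}\sigma(\theta)/\theta=1/q(1/2)$, which equals $\pi/\sqrt3$, $16/9$, $\pi/\sqrt3$ and $256/135$ respectively. This formula fails for every $D\ge6$.*

*(d) If $\theta\ge\theta_*$, every periodic $\theta$-wall that depends on $t$ alone has cost at least $1$. Nevertheless, for every $D\ge2$, we have $\sigma(\theta)<1$ on an interval to the right of $\theta_*$.*

*Proof.* Let $u$ be a $\theta$-wall over $P$. Let $S$ be the set of points reachable from $t=-\infty$ by $1$-chains in $V_\theta(u)\cap(P\times\mathbb R)$, and let $d$ be the distance to $S$. Points of $P\times\mathbb R$ with $0<d<1$ are not in $V_\theta(u)$. On the vertical line over $z\in P$, the function $d$ is $1$-Lipschitz, vanishes far below, and tends to infinity far above.

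For $0<s\le1$, let $p_s(z)$ be the lowest point of this line with $d=s$. Its height is lower semicontinuous in $(s,z)$. Let $N$ be the union of the open vertical unit segments immediately below the points $p_1(z)$. Then $N$ is Borel, $|N|=|P|$, and $N$ misses $V_\theta(u)$. Put
$$\varphi=(1-u)1_N,\qquad a=\int u,\qquad b=\int\varphi .$$
Then $Ku\ge\theta$ wherever $\varphi>0$, and
$$a=|P|-b+\int_{N^c}u. \tag{5}$$

**(a)** Put $e=\langle\varphi,Ku\rangle\ge\theta b$. Since $u+\varphi\le1$, we have $\langle u,Ku\rangle\le a-e$ and $\langle\varphi,K\varphi\rangle\le b-e$. By the Fourier transform, $K+\kappa I$ is positive semidefinite on $L^2$. Cauchy–Schwarz for this form gives
$$e^2\le\big((1+\kappa)a-e\big)\big((1+\kappa)b-e\big),$$
that is, $e(a+b)\le(1+\kappa)ab$. Hence $\theta(a+b)\le(1+\kappa)a$, which is also true if $b=0$. By (5), $a+b\ge|P|$, so $\sigma(\theta)\ge\theta/(1+\kappa)$.

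As $D\to\infty$, the density of $\sqrt D\,\xi$ converges to the standard normal density pointwise, and hence in $L^1$. The characteristic functions converge uniformly, so $\kappa\to0$.

For the matching upper bound, put $s=D^{-1/4}$ and $p=\mathbb P(|\xi|\le s)$, so that $p\to1$. If $\theta\le p$, then $\theta/p$ times the indicator of $\{|t|\le1/2+s\}$ is a periodic wall. If $\theta>p$, then $\sigma(\theta)\le1<\theta/p$. In both cases $\sigma(\theta)\le(1+2s)\theta/p$.

**(b)** The set $N$ meets each vertical line in length at most $1$, so it occupies at most a fraction $\theta_*$ of any unit ball. Therefore $K(u1_{N^c})\ge\theta-\theta_*$ wherever $\varphi>0$.

The part of $\{\varphi>0\}$ in any unit ball is covered by at most $3^D$ unit balls centered in $\{\varphi>0\}$. On each of them, $1-u$ has average at most $1-\theta$. So $K\varphi\le3^D(1-\theta)$ everywhere, and
$$(\theta-\theta_*)\,b\le\langle K\varphi,u1_{N^c}\rangle\le3^D(1-\theta)\int_{N^c}u .$$
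The hypothesis says that $\theta-\theta_*\ge3^D(1-\theta)$. Hence $b\le\int_{N^c}u$, and (5) gives $a\ge|P|$. Lemma 4 gives the reverse bound on $\sigma$.

**(c)** Fix a small $\eta>0$, and take the indicator of a centered slab of thickness $(1+\eta)\theta/q(1/2)$. For small $\theta$, its ball averages are at least $\theta$ throughout $\{|t|\le1/2\}$, so it is a periodic wall. This proves the upper bound.

For the lower bound, return to an arbitrary wall $u$. Since $d$ is $1$-Lipschitz, the set $\{s:u(p_s(z))=1\}$ has measure at most $\int u(z,t)\,dt$ for each $z$. So there is $s\in(0,\eta)$ with
$$|\{z:u(p_s(z))=1\}|+|\{z:u(p_{1-s}(z))=1\}|\le a/\eta .$$
At all other points $p_s(z)$ and $p_{1-s}(z)$ we have $Ku\ge\theta$. The surfaces $p_s(P)$ and $p_{1-s}(P)$ are at distance at least $1-2\eta$. By Fubini's theorem and Lemma 6,
$$\theta\,(2|P|-a/\eta)\le\int_P\big(Ku(p_s(z))+Ku(p_{1-s}(z))\big)\,dz\le a\,\big(2q(1/2)+O(\eta)\big).$$
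Thus $\sigma(\theta)/\theta\ge2/\big(2q(1/2)+O(\eta)+\theta/\eta\big)$. Let $\theta\to0$ and then $\eta\to0$.

For $D=6$ and $D=7$, the value of $1/q(1/2)$ is $10\pi/(9\sqrt3)$ and $2048/945$. Both exceed $2$. Raising $D$ by two multiplies the value by $\frac{4(D+1)}{3(D+2)}>1$. So for $D\ge6$ the formula would contradict $\sigma(\theta)\le2\theta$.

**(d)** Suppose $u=u(t)$ has cost $a<1$. Since $q$ is symmetric and unimodal, $Ku\le\mathbb P(|\xi|\le a/2)<\theta_*$ everywhere. Hence $V_\theta(u)=\{u<1\}$. Every interval of length greater than $a$ contains a height at which $u<1$, so a vertical chain crosses, and $u$ is not a wall.

To do better, start from the indicator of $\{|t|\le1/2\}$. Let $Q$ be the ball of radius $1/20$ about the origin of $\mathbb R^{D-1}$, let $e_1$ be a coordinate vector, and let $s>0$ be small. Make the following changes, repeated with period $4$ in each horizontal direction.

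- Set $u=0$ on the two plates $(Q\pm0.6\,e_1)\times[-s,s]$.
- Set $u=1$ on the plate $Q\times(1/2,\,1/2+3s]$.

This restores volume $4s|Q|$ and deletes volume $3s|Q|$ per period, so the cost is less than $1$.

Let $x$ lie in a restored plate. The ball $B(x,1)$ contains the nearest newly deleted plate, since $0.7^2+(1/2+4s)^2<1$. It meets no other restored plate, since these are at distance at least $1.1$. The slab occupies a fraction $\theta_*-O(s^2)$ of the ball, because this fraction is an even smooth function of the height of $x$ near $0$. Therefore, for small $s$,
$$Ku(x)\ge\theta_*-O(s^2)+\frac{(3s-2s)|Q|}{v_D}\ge\theta_*+\frac{s|Q|}{2v_D}.$$
For all $\theta$ up to this value, $V_\theta(u)$ misses the closed slab, so $u$ is a periodic wall. □

**Remark 3.** By Lemma 4 and part (a), the weight $w$ is always within a factor of two of the excess density $(f-\mu)_+$, and the ratio tends to one in high dimension. The saving in (d) arises because one extra deletion keeps two groups of points below the threshold, while the two groups are too far apart to count each other. In the plane this occurs near $f=\mu/(1-\theta_*)\approx2.56\,\mu$.

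We can now assess the deletion attack of [15], with the balls $A_0,A_1$ as terminals. Let $\ell_{\rm cut}$ be the least number of vertices whose removal from the $h$-neighborhood graph of the $h$-core points of $X$ leaves no path from $A_0$ to $A_1$.

**Corollary 1 (Minimum vertex cut).** *Almost surely,*
$$\liminf\frac{\ell_{\rm cut}}{nh}\ge\inf_\Omega\int_{\partial^*\Omega\cap U}f\,d\mathcal H^{D-1},$$
*with $\Omega$ as in Lemma 5. If $A_0$ and $A_1$ lie in the same component of $U$, then*
$$\limsup\frac{\ell_{\rm split}}{\ell_{\rm cut}}\le2\Big(1-\frac{\mu}{\|f\|_\infty}\Big).$$

*Proof.* Repeat the proof of the lower bound in Theorem 3, with core status computed from $X$ and never updated. In Step 2, the retained point $x'$ is now core whatever the average of $u$. So $\max(u,1_Z)$ is a $\theta$-wall for every $\theta<1$. By Theorem 4(b), we obtain (4) with $f(x_0)$ in place of $w(x_0)$, and the first claim follows.

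For the second claim, $w\le2(1-\mu/\|f\|_\infty)f$, so by Lemma 5 and Theorem 3 it suffices to show that $\mathcal W>0$. Take a connected Lipschitz domain that contains both balls and has compact closure in $U$. By Theorem 4(a), $w$ is bounded below there. The relative isoperimetric inequality in this domain bounds from below the area of every surface separating the balls. □

Thus the minimum cut pays for the whole density along a surface, while the best attack pays only in proportion to the excess over $\mu$. The ratio is arbitrarily large for clusters that rise only slightly above $\mu$.

## 6 RELATED WORKS

The closest work is [15], from which we take the algorithm and the two modes of attack. For $\alpha=\beta=1$, its Theorem 2 requires $\ell/(n\varepsilon^D)=O(\widetilde\varepsilon)$, which at fixed $c$ allows $O(k\varepsilon)$ insertions. It treats rougher densities than we do and gives finite-sample statements, but it has no matching attacks and no theory for deletions. The idea behind the second radius comes from the pruning of cluster trees [16, 6].

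Counting the edits needed to ruin an output follows the finite-sample breakdown point of Donoho and Huber [9], which Hennig [14] adapted to general clustering methods. Bridging attacks are due to Biggio et al. [2] for single linkage and to Crussell and Kegelmeyer [8] for DBSCAN. Villani et al. [18] search numerically for attacks on density-based methods. Theorem 2 identifies the optimal bridge in the presence of background data. A factor of three in the radius also appears in the stability theorem of Blumberg and Lesnick [3] for the degree-Rips filtration.

Convergence of graph cuts to weighted perimeters is known for edge cuts [12, 17] and for the Minkowski-type perimeter of adversarial training [5]. In those problems a cut does not change which of the remaining points are vertices. Here it does, which is why the weight is nonlinear in $f$ and optimal walls can be patterned. Defining a surface cost through cylinders follows the study of maximal flows in first passage percolation [7]. Our lower bound uses the blow-up method of Fonseca and Müller [11]. The proof of Theorem 4(a) adapts Hoffman's eigenvalue bound for independent sets (see [13]).

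## 7 CONCLUSION

We found the first-order cost of changing the number of clusters, merging clusters, and splitting a cluster, for both DBSCAN and Robust DBSCAN. A merge pays for the density deficit along a curve, and a split pays for the density excess across a surface. Two things remain open. We have no closed form for $\sigma$ at intermediate $\theta$, or for its slope at zero when $D\ge6$. Theorem 1 also does not cover $k\varepsilon^2=O(\log n)$, where sampling noise competes with the gradient of $f$.
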